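# Correcting the Coverage Guarantee of the Revised Normal Boundary Intersection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao and Ehrgott state that, for a multiobjective linear program with $p$ objectives whose maximal nondominated faces all have dimension $p-1$, their revised normal boundary intersection method has uniformity level at least $ds$ and coverage error at most $\sqrt p\,ds/2$. Here $ds$ is the spacing of the reference points. We show that the coverage statement is false for every $p\ge2$, and we give a short proof of a corrected theorem. Uniformity holds without any assumption on the faces. A nondominated point is covered within $\sqrt{(p-1)/2}\,ds$ if its nearest reference point yields a nondominated point, and this constant is sharp. Under the original assumption and for small $ds$, the coverage error is at most $ds$ times an explicit factor depending on the shape of the faces. Finally, the two original bounds can be met by amending the method if $p\ne3$, whereas for $p=3$ there is an instance in which no set of nondominated points meets both.

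## 1 Introduction

The nondominated set of a multiobjective linear program (MOLP) is usually infinite, so a decision maker is shown a finite sample of it. The sample should come close to every nondominated point, and its members should be well separated. Shao and Ehrgott [10] compute such a sample by shooting parallel rays from a grid. Their main result, Theorem 8 of [10], gives a bound for each of the two requirements.

That theorem cannot be proved at full strength, because its coverage half is false. Under its hypothesis the method can even return the empty set. In this paper we prove the uniformity half in full and replace the coverage half by correct bounds. The proofs rest on two elementary observations: the difference of two nondominated points has coordinates of both signs, and a nearest grid point cannot be improved by one grid step.

Sections 2 and 3 fix the notation, review earlier work and present counterexamples. Section 4 contains the corrected theorem and shows that its local coverage constant is sharp. In Section 5 we determine the values of $p$ for which a different choice of points can always meet the original bounds.

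## 2 Discrete Representations of Sets

We use the quality measures of Sayin [8]. Distances are Euclidean, as in the analysis in [10]. Let $R$ be a finite subset of $Z\subset\mathbb R^p$.

**Definition 1.** $R$ is a *$d_\epsilon$-representation* of $Z$ if each point of $Z$ is within distance $\epsilon$ of a point of $R$. The least such $\epsilon$ is the *coverage error*.

**Definition 2.** $R$ is *$\delta$-uniform* if $\|r-r'\|\ge\delta$ for all distinct $r,r'\in R$.

## 3 Existing Methods

### 3.1 Preliminaries

Consider the MOLP $\min\{Cx:x\in X\}$ with $p\ge2$ objectives, where $X$ is a nonempty polytope. Its outcome set $Y=CX\subset\mathbb R^p$ is a polytope, which we assume has more than one point. Every polytope arises in this way, by taking $C$ to be the identity. We write $e=(1,\dots,1)$, and $e^k$ for the $k$th unit vector. Vector inequalities are componentwise.

**Definition 3.** A point $y\in Y$ is *nondominated* if no other $y'\in Y$ satisfies $y'\le y$. These points form the set $Y_N$. A *maximal nondominated face* is a face of $Y$ that is maximal among the faces contained in $Y_N$.

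A point that minimizes a weighted sum with positive weights over $Y$ is clearly nondominated. We also use two textbook facts [5]: $Y_N$ is the union of the maximal nondominated faces, and it is connected. The hypothesis in [10] is:

**(F)** Every maximal nondominated face has dimension $p-1$.

### 3.2 The Revised NBI Method

Put $u_k=\max_{y\in Y}y_k$ and $\beta=\min_{y\in Y}\langle e,y\rangle$. The reference plane and the reference simplex are
$$H=\{w:\langle e,w\rangle=\beta\},\qquad \hat S=\{w\in H:w\le u\}.$$
Divide the edges of $\hat S$ into $N$ equal parts and let $h=(\langle e,u\rangle-\beta)/N>0$. The set of reference points and their spacing are
$$Q=\{u-ha:\ a\in\mathbb Z^p,\ a\ge0,\ \langle e,a\rangle=N\},\qquad ds=\sqrt2\,h. \tag{1}$$
For each $q\in Q$ the method solves $\min\{t\ge0:q+te\in Y\}$. If this problem is feasible and the resulting point $q+te$ is nondominated, the point is added to the output $R$, and we call $q$ *successful*.

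Let $\pi$ be the orthogonal projection onto $H$. For $y\in Y$ we have $\pi(y)=y-te$ with $t\ge0$, so $\pi(Y)\subset\hat S$. A nondominated point is the lowest point of $Y$ on its line parallel to $e$. Hence $\pi$ is injective on $Y_N$, and
$$R=\{r\in Y_N:\pi(r)\in Q\}. \tag{2}$$

### 3.3 Survey of Existing Results

The method takes its reference simplex from Benson and Sayin [1] and its parallel rays from the normal boundary intersection (NBI) method of Das and Dennis [4]. The guarantee stated for it is the following.

**Claim 4** ([10, Theorem 8]). Under (F), $R$ is a $ds$-uniform $d_{\sqrt p\,ds/2}$-representation of $Y_N$.

The argument in [10] bounds the angle between $H$ and a nondominated face, and concludes that lifting from $H$ to that face stretches distances by less than $\sqrt p$. To deduce Claim 4 in this way, one would need every point of $\pi(Y_N)$ to be within $ds/2$ of a successful reference point. This can fail for two reasons. Reference points near the edge of $\pi(Y_N)$ may be unsuccessful. Moreover, already for $p=3$ the centre of a grid triangle is at distance $ds/\sqrt3$ from $Q$.

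The authors return to the method in [11]. As we recall it, that paper gives the coverage bound $\sqrt p\,ds$ when $\pi(Y_N)$ has width at least $ds$. We have not been able to check its wording, and nothing below depends on it.

The tools of Section 4 are known. A set of mutually incomparable points is a Lipschitz graph over a hyperplane orthogonal to $e$, a fact used in the study of antichains [6, 7]. Our rounding inequality describes the Voronoi cell of the root lattice $A_{p-1}$ [3], and rounding to the grid (1) is studied by Bomze, Gollowitzer and Yıldırım [2]. We prove what we need directly.

### 3.4 The Limitation of the Stated Guarantee

**Example 5** ($p=2$). Let $Y=\operatorname{conv}\{(0,1),(1,0),(3,3)\}$. Then $Y_N$ is the edge from $(0,1)$ to $(1,0)$, so (F) holds. We have $u=(3,3)$, $\beta=1$, $h=5/N$ and $R=Q\cap Y_N$. The reference points have first coordinates $(3N-5j)/N$ for $j=0,\dots,N$.

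For $N=3$ these are $3,\ \tfrac43,\ -\tfrac13,\ -2$. None lies in $[0,1]$, so **$R$ is empty**.

The failure persists on fine grids. If $N\equiv3\pmod5$, then $3N-5j\equiv4\pmod 5$, so each $r\in R$ has $r_1\ge4/N=\frac45h$. Its distance from $(0,1)$ is therefore at least $\frac45ds>\frac{\sqrt2}{2}ds$.

**Example 6** ($p\ge3$). For $0<\sigma\le1$ let
$$T=\{y:\langle e,y\rangle=0,\ y\le e,\ 0\le y_p\le\sigma y_1\},\qquad Y=\operatorname{conv}(T\cup\{e\}).$$
The face $T$ minimizes $\langle e,\cdot\rangle$, and every other point of $Y$ is dominated by a point of $T$. Thus $Y_N=T$. The point $\frac12(e^1-e^2)+\frac\sigma4(e^p-e^2)$ of $T$ satisfies all the defining inequalities strictly, so $\dim T=p-1$ and (F) holds.

Here $u=e$, $\beta=0$, $h=p/N$ and $R=Q\cap T$. Suppose that $p$ does not divide $N$. Then every coordinate $(N-pa_k)/N$ of a reference point is a nonzero multiple of $1/N$. Hence each $r\in R$ has $r_p\ge1/N$, and its distance from $0\in Y_N$ satisfies
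$$\|r\|\ge r_1\ge\frac{1}{\sigma N}=\frac{ds}{\sqrt2\,p\,\sigma}.$$

Since $\sigma$ can be arbitrarily small, for $p\ge3$ **no coverage bound $c(p)\,ds$ follows from (F)**. A lower bound on the ordinary width of $\pi(Y_N)$ in units of $ds$ does not help, because $T$ stays fixed while $ds\to0$.

## 4 Revised Guarantee

For $z\in\mathbb R^p$ write $\operatorname{osc}z=\max_kz_k-\min_kz_k$. This quantity does not change when a multiple of $e$ is added to $z$.

**Comparing Two Nondominated Points.** Let $r,y\in Y_N$ be distinct and put $z=r-y$. Neither point dominates the other, so $\min_kz_k<0<\max_kz_k$.

Discarding a coordinate whose sign is opposite to that of $\langle e,z\rangle$ and applying the Cauchy–Schwarz inequality gives $\langle e,z\rangle^2\le(p-1)\|z\|^2$. Since $\|\pi(r)-\pi(y)\|^2=\|z\|^2-\langle e,z\rangle^2/p$, we get
$$\|\pi(r)-\pi(y)\|\le\|r-y\|\le\sqrt p\,\|\pi(r)-\pi(y)\|. \tag{3}$$

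Also, the squares of the largest and the smallest coordinate of $z$ sum to at most $(\operatorname{osc}z)^2$. Each of the other $p-2$ squares is at most $(\operatorname{osc}z)^2$. Therefore
$$\|r-y\|\le\sqrt{p-1}\,\operatorname{osc}\big(\pi(r)-\pi(y)\big). \tag{4}$$

**Rounding to a Reference Point.** Let $w\in\hat S$, let $q\in Q$ be nearest to $w$, and put $z=q-w$. Then
$$\operatorname{osc}z\le h\qquad\text{and}\qquad\|z\|\le\mu:=\frac{\sqrt p}{2}\,h=\sqrt{p/8}\;ds. \tag{5}$$

To see this, let $z_i$ be the largest and $z_j$ the smallest coordinate, and suppose $z_i-z_j>h$. As $\langle e,z\rangle=0$, we have $z_j<0$, so $q_j<w_j\le u_j$. By (1), the point $q-he^i+he^j$ then belongs to $Q$. Its squared distance from $w$ is $\|z\|^2-2h(z_i-z_j-h)<\|z\|^2$, a contradiction. For the second inequality put $m=(z_i+z_j)/2$. Since $z\perp e$, we have $\|z\|\le\|z-me\|\le\sqrt p\,h/2$.

### 4.1 Analysis of the Representation

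These inequalities give the corrected theorem. Only its last part needs (F).

**Theorem 7.** *Let $R$ be the output of the revised NBI method.*

*(a) $R$ is $ds$-uniform.*

*(b) If every point of $\pi(Y_N)$ is within $\epsilon_0$ of a successful reference point, then $R$ is a $d_{\sqrt p\,\epsilon_0}$-representation of $Y_N$. In particular, the conclusion of Claim 4 holds whenever one can take $\epsilon_0=ds/2$.*

*(c) If $y\in Y_N$ and a reference point nearest to $\pi(y)$ is successful, then $y$ is within $\sqrt{(p-1)/2}\;ds$ of $R$. This applies whenever $\pi(Y_N)$ contains the closed ball in $H$ of radius $\mu$ about $\pi(y)$.*

*(d) Assume (F). Choose $D,\rho>0$ so that every maximal nondominated face has diameter at most $D$ and its projection contains a closed ball in $H$ of radius $\rho$. If $ds\le\sqrt{8/p}\,\rho$, then $R$ is a $d_\epsilon$-representation of $Y_N$ with*
$$\epsilon=\sqrt{p/8}\;\frac D\rho\;ds.$$

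*Proof.* (a) Distinct points of $R$ project to distinct points of $Q$. These differ by $h$ times a nonzero integer vector with coordinate sum zero, so they are at least $\sqrt2h=ds$ apart. Now use the first inequality in (3).

(b) This is the second inequality in (3).

(c) Let the successful reference point be $\pi(r)$ with $r\in R$. By (4) and (5), $\|r-y\|\le\sqrt{p-1}\,h$. The last sentence follows from (2) and (5).

(d) Such a $\rho$ exists by (F), because $\pi$ is injective on each of the finitely many maximal nondominated faces. Let $y$ lie in such a face $F$, and put $\theta=\mu/\rho\le1$. By convexity, $F'=y+\theta(F-y)$ is contained in $F$. Its projection contains a ball of radius $\mu$ centred in $\hat S$, and hence, by (5), a reference point. By (2) there is an $r\in R\cap F'$, and $\|r-y\|\le\theta D=\epsilon$. ∎

Example 6 shows that for $p\ge3$ the factor in (d) must depend on the shape of the faces. The next example shows that the constant in (c) cannot be lowered, even under (F).

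**Example 8.** For $p\ge2$ and $\sigma>0$ let
$$Y=\{y\le e:\ y_k+\sigma\langle e,y\rangle\ge0\text{ for }k=1,\dots,p\}.$$
Summing the $p$ inequalities gives $\langle e,y\rangle\ge0$. So $Y$ is a polytope with $u=e$ and $\beta=0$.

A point of $Y$ at which one of these $p$ inequalities is tight minimizes a positive weighted sum. Any other point can be moved within $Y$ in the direction $-e$. Hence $Y_N$ is the union of the $p$ corresponding faces, and $\pi(Y_N)=\pi(Y)$. These faces are facets, because near $0$ the set $Y$ is a cone defined by $p$ independent linear forms. Thus (F) holds. Since $e/2$ is an interior point of $Y$, the point $0$ is interior to $\pi(Y_N)$ in $H$. So (c) applies to $y=0$ for all large $N$.

Take $N\equiv1\pmod p$, and let $r\in R$ with $\pi(r)=e-ha$. The vector $z=r+\sigma\langle e,r\rangle e$ has smallest coordinate $0$ and differs from $-ha$ by a multiple of $e$. Therefore $z=hb$ with $b=(\max_ka_k)e-a$. This $b$ is a nonnegative integer vector with $\langle e,b\rangle\equiv-1\pmod p$, so $\|b\|^2\ge\langle e,b\rangle\ge p-1$. As $\|z\|\le(1+p\sigma)\|r\|$, we obtain
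$$\|r-0\|\ge\frac{\sqrt{(p-1)/2}}{1+p\sigma}\,ds.$$
Letting $\sigma\to0$ proves sharpness.

For $p=2$ the constant in (c) equals the constant $\sqrt p/2$ of Claim 4. For $p\ge3$ it is larger, so Claim 4 then fails even far from the edge of $\pi(Y_N)$.

## 5 Application to Amended Methods

It remains to ask whether another choice of nondominated points can meet both bounds of Claim 4.

**Theorem 9.** *(a) If $p=2$ or $p\ge4$, then for every $Y$ and $N$ the set $Y_N$ has a $ds$-uniform $d_{\sqrt p\,ds/2}$-representation, whether or not (F) holds. It is obtained by shifting the grid if $p=2$, and by adding points to $R$ if $p\ge4$.*

*(b) For $p=3$ there are a polytope $Y$ satisfying (F) and a value of $N$ for which $Y_N$ has no such representation.*

*Proof.* (a) Let $p=2$. Since $Y_N$ is compact and connected, $\pi(Y_N)$ is a segment, of length $L\ge0$ say. Place $\lfloor L/ds\rfloor+1$ points on it at spacing $ds$, symmetrically about its midpoint. Every point of the segment is within $ds/2$ of one of them. By (3), their preimages in $Y_N$ form the required set.

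For $p\ge4$ we use the standard greedy construction of a net. (See Sayin [9] for a procedure that attains a prescribed coverage error.) Start from $R$. As long as some point of $Y_N$ is farther than $ds$ from all chosen points, add it. The set stays $ds$-uniform, so the process stops because $Y$ is bounded. The final coverage error is at most $ds\le\sqrt p\,ds/2$. We make no claim about the cost of finding the added points.

(b) Embed the $(s,t)$-plane isometrically in $\mathbb R^3$ by $(s,t)\mapsto(s/\sqrt2,-s/\sqrt2,t)$. Let $\Gamma$ be the polygonal path through
$$(-4,7),\ (-3,3),\ (0,0),\ (3,3),\ (4,7).$$
It is the graph of a convex function with slopes $-4,-1,1,4$. Put
$$c=\tfrac1{100}(1,1,-6),\qquad G=\Gamma+[0,c],\qquad Y=\operatorname{conv}(G\cup\{8e\}),$$
where $[0,c]$ is the segment from $0$ to $c$.

Every point of $Y$ is componentwise at least some point of $G$, so $Y_N\subset G$. For an edge $E$ of $\Gamma$ with slope $m$, the vector
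$$\lambda=(3-m/\sqrt2,\ 3+m/\sqrt2,\ 1)$$
is positive and orthogonal to $c$. On the embedded plane, $\langle\lambda,\cdot\rangle=t-ms$. Its minimizers over $Y$ therefore form the parallelogram $E+[0,c]$. Hence $Y_N=G$, and (F) holds.

We have $u=8e$ and $\beta=-0.04$. With $N=4$ we get $ds=6.01\sqrt2$, which lies between $8.49$ and $8.5$. The diameter of $\Gamma$ is $\sqrt{65}<8.07$, and $\|c\|<0.07$. Thus $Y_N$ has diameter less than $ds$, and a $ds$-uniform subset of it has at most one point.

The two edges of the right half of $\Gamma$ lie on the lines $t=s$ and $t=4s-9$. Their distances from $(-4,7)$ are $11/\sqrt2$ and $32/\sqrt{17}$, both greater than $7.76$. By symmetry, every point of $Y_N$ is farther than $7.76-0.07=7.69$ from one of the two endpoints of $\Gamma$. But $\sqrt3\,ds/2<7.37$, so no single point covers $Y_N$ as required. ∎

## 6 Conclusion

The uniformity guarantee of the revised NBI method holds without any assumption on the faces, but the coverage guarantee stated in [10] is false for every $p\ge2$. Wherever the nearest reference point is successful, the sharp coverage bound is $\sqrt{(p-1)/2}\,ds$. Under (F) and for small $ds$, the whole nondominated set is covered within a multiple of $ds$, and for $p\ge3$ this multiple must depend on the shape of the faces. The original pair of bounds can always be met by some set of nondominated points exactly when $p\ne3$.
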